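\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tF}{\tilde{\mathbf{F}}}
\newcommand{\Oma}{\Omega_{\mathrm a}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A Sharp Threshold for Strongly Monotone Augmented Mappings\\
in Distributed Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a game on a network can be rewritten as a strongly monotone variational inequality whose mapping is evaluated from local information. There are $n$ players with scalar actions. The game mapping is $\mu$-strongly monotone, and each partial gradient is $L$-Lipschitz in the player's own action, with $L>\mu$, and $\ell$-Lipschitz in the other actions. Tatarenko, Shi and Nedi\'c proposed such an augmented mapping under the condition $\sqrt{n-1}\,\ell<\mu$. We prove that this condition is an exact threshold. When it holds, we construct a one-hop augmented mapping whose condition number is additive in $L/\mu$ and the graph diameter. When it fails and the actions are unconstrained, no choice of auxiliary variables, nonlinear mixing or norm helps. Precisely, consider any time-invariant, finite-dimensional, locally Lipschitz scheme in which each player makes finitely many gradient or best-response calls per step, chosen from her own memory. The games that it solves by a contraction form a meager set. Strictly above the threshold, exact mappings with one gradient call per player cannot even be monotone, or injective, for all games. Finally, for bounded action sets and continuously differentiable game mappings, a cubic consensus term and a small gain restore strong monotonicity for every $\ell$.
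\end{abstract}

\section{Introduction}
In many multi-agent systems the cost of each agent depends on the actions of all the others, while messages can be exchanged only between neighbors. Each player then keeps an estimate of the joint action and evaluates her gradient at this estimate. An attractive way to design algorithms is to collect all estimates in one variable and to describe the Nash equilibrium by a variational inequality in that variable. If the resulting \emph{augmented mapping} is strongly monotone, then centralized first-order methods become distributed methods and keep their guarantees.

Tatarenko, Shi and Nedi\'c \cite{TSN} used this idea to obtain the gradient play algorithm GRANE and, through the method of \cite{NS}, its accelerated version Acc-GRANE. Their strong monotonicity result requires
\begin{equation}\label{eq:theta}
\theta\triangleq\sqrt{n-1}\,\ell/\mu<1,
\end{equation}
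where $\mu$ is the strong monotonicity constant of the game and $\ell$ bounds the sensitivity of a player's gradient to the other actions. This is a severe restriction in large games, and acceleration without it is posed as a problem in \cite{TSN}.

Later work has avoided the difficulty. The analyses in \cite{GP,Pavel,BBG} use \emph{restricted} monotonicity, in which one of the two compared points is an equilibrium or a consensus state. The accelerated methods of \cite{TN23,TN25} dispense with the augmented variational inequality, which is in general not strongly monotone. It is also known that the gradient term alone is monotone only in decoupled games \cite{BG}. These facts concern particular formulas. To our knowledge, it has remained open whether a better reformulation exists, for instance one with multipliers, tracking variables, proximal steps, nonlinear consensus or another norm.

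We answer this question for games with scalar actions and Lipschitz partial gradients (Assumption~\ref{as:game}).
\begin{itemize}
\item For $\theta<1$, we give a one-hop strongly monotone augmented mapping with condition number at most $4(L/\mu+6D)/(1-\theta)$, where $D$ is the graph diameter (Theorem~\ref{th:below}).
\item For $\theta\ge1$ and unconstrained actions, every scheme with local information, in the sense of Definition~\ref{def:scheme}, fails to solve a generic game by a contraction in any norm (Theorem~\ref{th:main}). This is the main result. It shows that \eqref{eq:theta} is necessary and sufficient for a Lipschitz, strongly monotone reformulation of this kind to exist for the whole class.
\item For $\theta>1$ and unconstrained actions, every exact locally Lipschitz mapping with one gradient call at each player's estimate is non-monotone for some game and non-injective for some game (Theorem~\ref{th:mono}).
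\item For bounded action sets and continuously differentiable game mappings, a cubic consensus term gives a one-hop strongly monotone mapping for every $\theta$ (Theorem~\ref{th:smooth}). Its gain depends on the continuity modulus of the Jacobian. For $\theta>1$ and Lipschitz Jacobians, the order of this dependence is optimal among Lipschitz consensus terms (Proposition~\ref{pr:gain}).
\end{itemize}

Several ideas have precedents. Combining players taken from different games is the device of Hart and Mas-Colell \cite{HM}. Their theorem rules out convergence of uncoupled dynamics, whereas here convergence is possible and contraction is ruled out. Condition \eqref{eq:theta} implies diagonal dominance, whose role in asynchronous linear iterations goes back to \cite{CM}. We change Jacobians slowly across logarithmically many scales, as in the spiral maps associated with \cite{John}. The cubic term is the monotone operator of a saddle function \cite{Rock}.

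Section~\ref{sec:problem} describes the games and the schemes. Sections~\ref{sec:below} and \ref{sec:above} treat the two sides of the threshold. Section~\ref{sec:smooth} deals with smooth games, and Section~\ref{sec:concl} lists open questions.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, and $\one_S$ is the indicator vector of $S\subseteq[n]$. Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The open ball with center $p$ and radius $\rho$ is $B(p,\rho)$. A matrix with equal rows is \emph{consensual}. A solution of $VI(Z,A)$ is a point $z^*\in Z$ with $\inn{A(z^*)}{z-z^*}\ge0$ for all $z\in Z$. The \emph{condition number} of $A$ is its Lipschitz constant divided by its strong monotonicity constant. A set is \emph{meager} if it is a countable union of nowhere dense sets.

\section{Nash Equilibrium Seeking with Local Information}\label{sec:problem}
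\subsection{Problem Formulation}
There are $n\ge2$ players. Player $i$ chooses $x_i$ from a nonempty closed interval $\Omega_i\subseteq\R$ and has the cost $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$. The game mapping is $F=(F_1,\dots,F_n)$, where $F_i=\partial J_i/\partial x_i$. We fix constants $L>\mu>0$ and $\ell>0$, and put $L_F=\sqrt{L^2+\ell^2}$.

\begin{assumption}\label{as:game}
For all $x,y\in\R^n$ and $i\in[n]$,
\[
\inn{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2,\qquad
|F_i(x)-F_i(y)|\le L|x_i-y_i|+\ell\|x_{-i}-y_{-i}\|.
\]
\end{assumption}

\begin{assumption}\label{as:graph}
The players communicate over a connected undirected graph of diameter $D$. The mixing matrix $W=[w_{ij}]$ is symmetric and stochastic, and for $i\ne j$ we have $w_{ij}>0$ exactly on the edges. The smallest nonzero eigenvalue of $I-W$ is denoted by $\lambda$.
\end{assumption}

Let $\C$ be the set of all mappings satisfying Assumption~\ref{as:game}. Each $F\in\C$ comes from the costs $J_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$, so we call it a game. Its unique Nash equilibrium $x^*(F)$ is the solution of $VI(\Omega,F)$ \cite{FP}. We give $\C$ the topology of uniform convergence on bounded sets. It is then completely metrizable, and $x^*(F)$ is continuous in $F$. By Baire's theorem, the complement of a meager subset of $\C$ is dense.

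An estimation matrix $\bx=[x_{ij}]\in\R^{n\times n}$ has as its $i$th row the estimate $x_{(i)}$ held by player $i$. Let
\[
\Oma=\{\bx:\ x_{ii}\in\Omega_i\text{ for all }i\},\qquad
\tF(\bx)=\mathrm{Diag}\big(F_1(x_{(1)}),\dots,F_n(x_{(n)})\big).
\]
With a common gain $\alpha>0$, the augmented mapping of \cite{TSN} is $(I-W)\bx+\alpha\tF(\bx)$.

\subsection{Schemes and Augmented Mappings}
We now allow much more general constructions. The players are partitioned into \emph{teams} $S_1,\dots,S_k$, and the members of a team share their memory. In the basic case each team is a single player.

An \emph{oracle call} of player $i$ is given by a constant $c\in[0,1]$ and a point $q\in\R^n$. Its \emph{answer} is the pair $(p,F_i(p))$, where the \emph{contact point} $p$ is the unique solution of
\begin{equation}\label{eq:call}
p_{-i}=q_{-i},\qquad (1-c)(p_i-q_i)+cF_i(p)=0 .
\end{equation}
This is a gradient evaluation for $c=0$, a best response for $c=1$, and a proximal best response otherwise.

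\begin{definition}\label{def:scheme}
A \emph{scheme} has a state $z=(z_1,\dots,z_k)\in Z=Z_1\times\dots\times Z_k$, where each $Z_g$ is a nonempty closed subset of a finite-dimensional space. In one step, each team $S_g$ makes a fixed finite sequence of oracle calls of its members. Each query point $q$ is a locally Lipschitz function of $z_g$ and of the team's earlier answers. The new state $T_F(z)\in Z$ is a locally Lipschitz function of $z$ and of all answers. There is also a continuous read-out $\pi:Z\to\R^n$. These functions do not depend on $F$.

The scheme \emph{solves $F$ by a contraction} if $T_F$ is a strict contraction in some norm and $\pi$ maps its fixed point to $x^*(F)$. The norm and the contraction factor may depend on $F$.
\end{definition}

Communication after the calls is unrestricted. The only informational constraint is that a team chooses its query points from its own memory.

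\begin{definition}\label{def:aug}
An \emph{augmented mapping} $A_F$ is computed in the same way as $T_F$, except that $Z$ is convex and $A_F$ takes values in the ambient space of $Z$, which carries a fixed inner product. It \emph{represents} $F$ if $VI(Z,A_F)$ is solvable and $\pi$ maps every solution to $x^*(F)$.
\end{definition}

\section{Augmented Mapping below the Threshold}\label{sec:below}
For each $j$, fix a shortest-path tree of the graph rooted at $j$. For $i\ne j$, let $p(i,j)$ be the parent of $i$ in this tree. Define
\begin{equation}\label{eq:tree}
[A_F(\bx)]_{ii}=F_i(x_{(i)}),\qquad
[A_F(\bx)]_{ij}=2D\mu\,\big(x_{ij}-x_{p(i,j)j}\big)\quad(i\ne j).
\end{equation}
One evaluation takes one communication round and one gradient call per player.

\begin{theorem}\label{th:below}
Let Assumptions~\ref{as:game} and \ref{as:graph} hold and $\theta<1$. There are weights $\omega_{ij}>0$, independent of $F$, with the following property. In the inner product $\inn{\bu}{\bv}_\omega=\sum\omega_{ij}u_{ij}v_{ij}$, the mapping \eqref{eq:tree} is strongly monotone with constant $\mu(1-\theta)/4$ and Lipschitz with constant $L+6D\mu$. The unique solution of $VI(\Oma,A_F)$ is $\one x^*(F)^T$.
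\end{theorem}

\begin{proof}
Define $\beta>1$ by $\beta^D=(3-\theta)/2$. Going from the leaves to the root, put
\[
c_{ij}=\sum_{l:\,p(l,j)=i}s_{lj},\qquad
s_{ij}=\beta\Big(\frac{\mu}{n-1}+c_{ij}\Big)\quad(i\ne j).
\]
At the root, $c_{jj}=\frac{\mu}{n-1}\sum_{l\ne j}\beta^{\mathrm{dist}(l,j)}\le\mu\beta^D$. Set $\omega_{jj}=1$ and $\omega_{ij}=s_{ij}/(2D\mu)$ for $i\ne j$.

Let $\bv=\bx-\bx'$. Since $a(a-b)\ge(a^2-b^2)/2$, the off-diagonal entries contribute to $\inn{A_F(\bx)-A_F(\bx')}{\bv}_\omega$ at least
\[
\frac12\sum_{i\ne j}\Big((1-\beta^{-1})s_{ij}+\frac{\mu}{n-1}\Big)v_{ij}^2-\frac{\mu\beta^D}{2}\sum_jv_{jj}^2 .
\]
The $i$th diagonal entry contributes at least
\[
\mu v_{ii}^2-\ell|v_{ii}|\Big(\sum_{j\ne i}v_{ij}^2\Big)^{1/2}
\ge\mu\Big(1-\frac\theta2\Big)v_{ii}^2-\frac{\theta\mu}{2(n-1)}\sum_{j\ne i}v_{ij}^2 .
\]
After summation, the coefficient of $v_{ii}^2$ is $\mu(1-\theta)/4$. For $i\ne j$, the coefficient of $\omega_{ij}v_{ij}^2$ is at least
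\[
D\mu(1-\beta^{-1})\ge\mu(1-\beta^{-D})=\mu\frac{1-\theta}{3-\theta}.
\]
This proves strong monotonicity.

In each tree, the weights of the children of a node sum to at most the weight of that node. Hence the off-diagonal part of $A_F$ is $4D\mu$-Lipschitz. Since $\omega_{ij}\ge1/(2D(n-1))$, the diagonal part has Lipschitz constant at most $L+\ell\sqrt{2D(n-1)}\le L+2D\mu$. Finally, at $\one x^*(F)^T$ the off-diagonal part vanishes, and the variational inequality reduces to $VI(\Omega,F)$.
\end{proof}

For a variational inequality on a closed convex set with condition number $\kappa$, the method of \cite{NS} uses two evaluations and two projections per iteration and has squared error $O(e^{-t/(\kappa+1)})$ after $t$ iterations. The projection onto $\Oma$ does not depend on $\omega$. Thus Acc-GRANE can be run on \eqref{eq:tree} without computing the weights, with $\kappa=4(L/\mu+6D)/(1-\theta)$.

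\begin{remark}
For $\theta\le1/2$, the condition number stated in \cite{TSN} is of order $nL_F/\mu$ plus the condition number of $I-W$. Theorem~\ref{th:below} gives $O(L/\mu+D)$.

We do not rely on Lemma~2 of the arXiv version of \cite{TSN}. Its proof applies $\inn{(I-W)\bv}{\bv}\ge\lambda\|\bv\|^2$ to all non-consensual $\bv$, although this bound is guaranteed only on the orthogonal complement of the consensual matrices. For $F(x)=\mu x$ and small $\alpha$, that lemma gives the constant $\alpha\mu/n$. This number is the Rayleigh quotient of $I-W+\alpha\mu\one_{\{j\}}\one_{\{j\}}^T$ at $\one$, which is not an eigenvector, so the true constant is smaller.
\end{remark}

\section{Impossibility at and above the Threshold}\label{sec:above}
In this section $\Omega=\R^n$, so $x^*(F)$ is the zero of $F$. Players with different estimates see different Jacobians. We show that these Jacobians can be chosen so that no player notices a common shift of all estimates.

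\subsection{Local Modification of a Game}
A locally Lipschitz mapping $F$ belongs to $\C$ if and only if its Jacobian $F'$ lies almost everywhere in the compact convex set
\[
\K=\Big\{M:\ \tfrac12(M+M^T)\succeq\mu I,\ \ M_{ii}\le L,\ \ \textstyle\sum_{j\ne i}M_{ij}^2\le\ell^2\ \text{ for all }i\Big\}.
\]
With $\mu_0=(\mu+L)/2$, the matrix $\mu_0I$ lies in $\operatorname{int}\K$. We call $F$ \emph{slack} if $F'$ lies almost everywhere in a compact subset of $\operatorname{int}\K$. Slack games are dense in $\C$, because $(1-\eta)F+\eta\mu_0I$ is slack for $0<\eta\le1$. A slack game stays slack when a mapping with a sufficiently small Lipschitz constant is added.

\begin{lemma}\label{lem:glue}
Let $F$ be slack, $p\in\R^n$, $\rho>0$ and $M\in\operatorname{int}\K$. There is a slack game $G$ that equals $F$ outside $B(p,\rho)$ and equals $F(p)+M(x-p)$ near $p$. It satisfies $\sup\|G-F\|\le\rho\operatorname{diam}\K$. If $F$ is affine, then $G$ is $C^\infty$ and its second derivatives are bounded by $C/\rho$, where $C$ depends only on $F'$, $M$ and $\K$.
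\end{lemma}

\begin{proof}
Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. For $\varepsilon>0$ put
\[
\chi(x)=\psi\Big(\varepsilon\ln\frac{\rho}{\|x-p\|}\Big),\qquad
e(x)=F(p)+M(x-p)-F(x),\qquad G=F+\chi e,
\]
with $\chi(p)=1$. We have $\|e(x)\|\le\|x-p\|\operatorname{diam}\K$ and $\|\nabla\chi(x)\|\le2\varepsilon/\|x-p\|$. Almost everywhere,
\[
G'=(1-\chi)F'+\chi M+e\nabla\chi^T .
\]
The convex combination lies in a compact subset of $\operatorname{int}\K$ that does not depend on $\varepsilon$. The last term has norm at most $2\varepsilon\operatorname{diam}\K$. Hence $G$ is slack for small $\varepsilon$. If $F$ is affine, then $G(x)-F(x)=\rho f((x-p)/\rho)$ for a smooth compactly supported $f$ independent of $p$ and $\rho$. This gives the last claim.
\end{proof}

For a nonempty $S\subset[n]$ with $|S|\le n/2$, define the skew-symmetric matrix
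\[
K_S=\frac{\one_{S^c}\one_S^T-\one_S\one_{S^c}^T}{n-|S|}.
\]
It has two properties:
\begin{equation}\label{eq:K}
\text{each row of $K_S$ has norm at most }(n-|S|)^{-1/2},\qquad (K_S\one)_i=-1\ \text{ for }i\in S .
\end{equation}

\subsection{Contracting Schemes}
\begin{lemma}\label{lem:scheme}
Every scheme has the following properties on $\C$.

(a) Given a bound on $\|z\|,\|\hat z\|,\|F(0)\|,\|G(0)\|$, there are a constant $C$ and a ball $X$ such that replacing $(z,F)$ by $(\hat z,G)$ changes the answers and the new state by at most $C(\|z-\hat z\|+\sup_X\|F-G\|)$.

(b) Suppose that $G_i(p)=F_i(p)$ for every answer $(p,F_i(p))$ that a team receives in a given state under $F$. Then it receives the same answers in that state under $G$.
\end{lemma}

\begin{proof}
The left side of the second equation in \eqref{eq:call} increases in $p_i$ with slope at least $\min\{1,\mu\}$. Its root is therefore unique, and on bounded sets it is bounded and Lipschitz in $q$ and $F$. Both claims follow by induction over the calls.
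\end{proof}

\begin{theorem}\label{th:main}
Let $\Omega=\R^n$ and $L>\mu$. Consider a scheme whose teams have at most $m\le n/2$ members, and suppose that $\sqrt{n-m}\,\ell\ge\mu$. Then the games that the scheme solves by a contraction form a meager subset of $\C$. In particular, this holds for single-player teams whenever $\theta\ge1$.
\end{theorem}

\begin{proof}
\emph{Step 1: fixing the norm.} Every norm on a finite-dimensional space is within a factor $1+\varepsilon$ of a maximum of finitely many rational linear forms. So it suffices to consider countably many norms $\|\cdot\|_*$ and rational factors $\sigma\in(0,1)$. Fix one such pair. Let $\mathcal E$ be the set of $F\in\C$ for which $T_F$ is a $\sigma$-contraction in $\|\cdot\|_*$ and its fixed point $z(F)$ satisfies $\pi(z(F))=x^*(F)$. For two $\sigma$-contractions,
\begin{equation}\label{eq:fix}
\|z(G)-z(F)\|_*\le(1-\sigma)^{-1}\|T_G(z(F))-T_F(z(F))\|_* .
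\end{equation}
Together with Lemma~\ref{lem:scheme}(a), this shows that $\mathcal E$ is closed and that $z(F)$ is continuous on $\mathcal E$. It remains to prove that $\mathcal E$ has empty interior. Suppose that it contains a nonempty open set $\U$.

\emph{Step 2: choosing a base game.} For $F\in\U$, run one step from $z(F)$. Call an oracle call \emph{far} if its contact point differs from $x^*(F)$. Among the slack games in $\U$, choose $F^0$ with the largest number of far calls, and let $x^0=x^*(F^0)$. Take $\rho>0$ such that the far contact points lie outside $B(x^0,3\rho)$.

Let $F$ be slack and close enough to $F^0$. By continuity, the far calls of $F^0$ remain far, with contact points outside $B(x^0,2\rho)$. By maximality, all other calls have contact point exactly $x^*(F)$.

\emph{Step 3: moving the equilibrium.} Let $\chi$ be a smooth function equal to $1$ on $B(x^0,\rho)$ and to $0$ outside $B(x^0,2\rho)$. For $\tau\in\R^k$ define
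\[
F^\tau_i(x)=F^0_i(x)-F^0_i(x^0+\tau_g\one)\,\chi(x),\qquad i\in S_g .
\]
Choose $\tau_0>0$ so small that the following holds for $\|\tau\|_\infty<3\tau_0$. The points $x^0+\tau_g\one$ lie in $B(x^0,\rho)$, and $F^\tau$ is slack, belongs to $\U$, and is close enough to $F^0$ for Step 2. We consider only such $\tau$.

The game $F^{t\one}$ has the equilibrium $x^0+t\one$. Write $z(t)=z(F^{t\one})$. By \eqref{eq:fix} and Lemma~\ref{lem:scheme}(a), the curve $z(t)$ is Lipschitz. It is not constant on $[-\tau_0,\tau_0]$, since $\pi(z(t))=x^0+t\one$.

\emph{Step 4: mixing the states.} We give each team its own value of $t$. Put
\[
\zeta(\tau)=\big(z_1(\tau_1),\dots,z_k(\tau_k)\big)\in Z,\qquad
\Psi(\tau)=T_{F^\tau}(\zeta(\tau)).
\]
Both maps are Lipschitz, and $\Psi(t\one)=\zeta(t\one)=z(t)$.

Say that $G\in\C$ \emph{fits} $\tau$ if $G=F^0$ outside $B(x^0,2\rho)$ and $G_i(x^0+\tau_g\one)=0$ for all $g$ and all $i\in S_g$. The game $F^\tau$ fits $\tau$. Consider team $S_g$ in the state $z_g(\tau_g)$ under the game $F^{\tau_g\one}$. By Step 2, each of its contact points lies outside $B(x^0,2\rho)$ or equals $x^0+\tau_g\one$. By Lemma~\ref{lem:scheme}(b), the team receives these same answers under every game that fits $\tau$. Therefore
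\begin{equation}\label{eq:fit}
T_G(\zeta(\tau))=\Psi(\tau)\qquad\text{whenever $G$ fits $\tau$.}
\end{equation}

\emph{Step 5: hiding a common shift.} Let the entries of $\tau$ be distinct, and let $0<\eta<1$. By \eqref{eq:K} and the assumption on $\ell$, the matrix $\mu(I+K_{S_g})$ lies in $\K$. Hence
\[
M^g=(1-\eta)\mu(I+K_{S_g})+\eta\mu_0I\in\operatorname{int}\K,\qquad (M^g\one)_i=\eta\mu_0\ \text{ for }i\in S_g .
\]
Starting from $F^\tau$, apply Lemma~\ref{lem:glue} at each point $x^0+\tau_g\one$ with the matrix $M^g$. Use disjoint balls inside $B(x^0,\rho)$, small enough that the resulting slack game $G$ belongs to $\U$. This game fits $\tau$.

For small $|s|$ and $i\in S_g$, we have $G_i(x^0+(\tau_g+s)\one)=s\eta\mu_0$. So $G-s\eta\mu_0\chi\one$ belongs to $\C$ and fits $\tau+s\one$. By \eqref{eq:fit} and Lemma~\ref{lem:scheme}(a),
\begin{align}
\|\Psi(\tau+s\one)-\Psi(\tau)\|_*
&\le\|T_G(\zeta(\tau+s\one))-T_G(\zeta(\tau))\|_*+C\eta|s|\nonumber\\
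&\le\sigma\|\zeta(\tau+s\one)-\zeta(\tau)\|_*+C\eta|s|,\label{eq:local}
\end{align}
where $C$ does not depend on $\eta$ or $s$.

\emph{Step 6: removing the disagreement.} For $0<h\le\tau_0/k$ and $|t|\le\tau_0$, let $\zeta_h(t)$ and $\Psi_h(t)$ be the values of $\zeta$ and $\Psi$ at $(t+h,t+2h,\dots,t+kh)$. Divide \eqref{eq:local} by $|s|$, let $s\to0$, and then let $\eta\to0$. This gives $\|\Psi_h'\|_*\le\sigma\|\zeta_h'\|_*$ almost everywhere. Thus, for $-\tau_0\le a<b\le\tau_0$,
\[
\|\Psi_h(b)-\Psi_h(a)\|_*\le\sigma\int_a^b\|\zeta_h'(t)\|_*\,dt .
\]
As $h\to0$, we have $\Psi_h\to z$ uniformly. The components of $\zeta_h'$ are translates of those of $z'$, so $\zeta_h'\to z'$ in $L^1$. Hence $\|z(b)-z(a)\|_*\le\sigma\int_a^b\|z'\|_*\,dt$ for all such $a,b$. Differentiating gives $\|z'\|_*\le\sigma\|z'\|_*$ almost everywhere. So $z$ is constant on $[-\tau_0,\tau_0]$, contrary to Step 3.
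\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\Omega=\R^n$ and $L>\mu$, and let each team be a single player. There is an augmented mapping that, for every $F\in\C$, is Lipschitz, is strongly monotone and represents $F$, if and only if $\theta<1$. For $\theta\ge1$, any augmented mapping has these three properties only on a meager set of games, even if the constants may depend on the game.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:below}. Conversely, suppose that $A_F$ has the three properties, and let $\mathcal P_Z$ be the projection onto $Z$. Then the scheme $z\mapsto\mathcal P_Z(z-tA_F(z))$ solves $F$ by a contraction for all small $t>0$ \cite{FP}. Apply Theorem~\ref{th:main} for each rational $t$.
\end{proof}

Communication before the oracle calls helps only if it reaches far across the network.

\begin{corollary}\label{cor:rounds}
Let $\Omega=\R^n$ and $L>\mu$. Suppose that the graph contains two sets of $m$ players at distance greater than $2r$, and that $\sqrt m\,\ell\ge\mu$. Let each player hold a state in a closed finite-dimensional set. Let one step consist of $r$ communication rounds interleaved with a fixed finite sequence of oracle calls, with all operations locally Lipschitz and a continuous read-out. Then some game in $\C$ is not solved by a contraction.
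\end{corollary}

\begin{proof}
Call the two sets $S_1$ and $S_2$. Consider the games in which the gradients of these $2m$ players depend only on their $2m$ actions, and $F_i(x)=\mu x_i$ for everyone else. The calls of the other players are then fixed Lipschitz operations. Let $z_1$ collect the states within distance $r$ of $S_1$, and let $z_2$ collect the rest. The query points of $S_g$ depend only on $z_g$ and on earlier answers of $S_g$. We obtain a scheme for $2m$ players with two teams of size $m$, and Theorem~\ref{th:main} applies.
\end{proof}

On a path with $\sqrt{\lfloor n/4\rfloor}\,\ell\ge\mu$, a step that contracts for all games therefore needs $\Omega(D)$ rounds. This order is attained, since in $D$ rounds the players can broadcast their actions and take a centralized gradient step.

\begin{remark}
Theorem~\ref{th:main} also covers unconstrained states with calls at the rows of $W^r\bx$, for any $r$ and invertible $W$: take $W^r\bx$ as the state. Moreover, if $\Omega$ has nonempty interior, the games whose zero lies in $\operatorname{int}\Omega$ form a nonempty open subset of $\C$. On this subset the conclusion holds with the constraints present.
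\end{remark}

\subsection{Monotone and Injective Mappings}
With one gradient call per player, even weaker properties fail. Let the state be $z=(\bx,w)\in\R^{n\times n}\times\R^d$, where $w$ collects arbitrary auxiliary variables, and let
\begin{equation}\label{eq:single}
A_F(z)=N\big(z,F_1(x_{(1)}),\dots,F_n(x_{(n)})\big)\in\R^{n\times n}\times\R^d
\end{equation}
with $N$ locally Lipschitz. We call \eqref{eq:single} \emph{exact} if, for each $F\in\C$, it has a zero and every zero satisfies $\bx=\one x^*(F)^T$.

When $\theta>1$, we fix $\mu_1\in(\mu,L)$ and $b>1$ with $\mu_1b<\theta\mu$. By \eqref{eq:K},
\begin{equation}\label{eq:interior}
\mu_1(I\pm bK_{\{i\}})\in\operatorname{int}\K\qquad\text{for all }i .
\end{equation}

\begin{theorem}\label{th:mono}
Let $\Omega=\R^n$, $L>\mu$ and $\theta>1$, and let \eqref{eq:single} be exact. Then $A_F$ is not monotone for some $C^\infty$ game $F\in\C$, and $A_F$ is not injective for some $F\in\C$.
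\end{theorem}

\begin{proof}
Let $m_i(x)=\frac1{n-1}\sum_{j\ne i}x_j$. For $c\in\R$ define
\[
P^c_i(x)=\mu_1\big(x_i+c-b|m_i(x)|\big).
\]
The mapping $P^c$ is not in $\C$, but \eqref{eq:single} still defines a locally Lipschitz mapping $A^c=A_{P^c}$.

We first record the zeros of $P^c$. The mapping $P^1$ vanishes at $\one/(b-1)$ and at $-\one/(b+1)$, but not at $0$. Since $\sum_ix_i=\sum_im_i(x)$, any zero of $P^c$ satisfies $nc\ge(b-1)\sum_i|m_i(x)|$. Hence the only zero of $P^0$ is $0$, and $P^c$ has no zero for $c<0$.

Next we describe the zeros of $A^c$. For $y\in\R^n$, let $F^y(x)=\mu_0(x-y)$. Given $z$, there is a $y$ with $F^y_i(x_{(i)})=P^c_i(x_{(i)})$ for all $i$, so that $A^c(z)=A_{F^y}(z)$. If this value is zero, exactness gives $\bx=\one y^T$, and then $P^c(y)=0$. Conversely, if $P^c(y)=0$, then every zero of $A_{F^y}$ is a zero of $A^c$, because all gradient values there vanish under both mappings. Thus
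\begin{equation}\label{eq:zeros}
(A^c)^{-1}(0)=\bigcup_{y:\,P^c(y)=0}A_{F^y}^{-1}(0).
\end{equation}

Let $\Sigma$ be the set of states where two rows of $\bx$ coincide or some $m_i(x_{(i)})$ vanishes. It is a finite union of proper linear subspaces. For $z\notin\Sigma$, the function $P^c_i$ is affine near $x_{(i)}$, and its gradient is the $i$th row of one of the two matrices in \eqref{eq:interior}. Apply Lemma~\ref{lem:glue} to the matching game $F^y$ in disjoint balls around the points $x_{(i)}$. This gives $G\in\C$ such that
\begin{equation}\label{eq:agree}
A^c=A_G\quad\text{in a neighborhood of }z .
\end{equation}

(i) Suppose that $A_F$ is monotone for all $C^\infty$ games. These are dense in $\C$ by mollification, so $A_F$ is monotone for all $F\in\C$. A line through a point $z\notin\Sigma$ meets $\Sigma$ in finitely many points. By \eqref{eq:agree} and continuity, $t\mapsto\inn{A^1(z+tv)}{v}$ is nondecreasing for every $v$. By continuity again, $A^1$ is monotone. A continuous monotone mapping has a convex zero set \cite{FP}. By \eqref{eq:zeros} and exactness, $P^1$ then has a convex zero set, which is false.

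(ii) Suppose that every $A_F$ is injective. We use the Brouwer degree \cite{Deim}. A continuous injection of a Euclidean space into itself is open and has local degree $\pm1$ at each point. Since $\C$ is convex, homotopy invariance shows that the sign is the same for all points and all $F$.

By \eqref{eq:zeros}, $A^0$ has exactly one zero $z^0$. Let $U$ be a ball around $z^0$, and let $V$ be a ball around $0$ that misses $A^0(\partial U)$. Points of $U\setminus\Sigma$ close to $z^0$ are mapped into $V$, and $A^0$ is open near them by \eqref{eq:agree}. The set $A^0(\Sigma)$ has measure zero. So some $v\in V$ has a preimage in $U$ and none in $\Sigma$. By \eqref{eq:agree}, its preimages in $U$ are finite in number and have equal local degrees. Hence $\deg(A^0,U,0)=\deg(A^0,U,v)\ne0$. It follows that $A^c$ has a zero for $c<0$ close to $0$, contrary to \eqref{eq:zeros}.
\end{proof}

Non-injectivity has a dynamical meaning. For some game and some constant disturbance $v$, the flow $\dot z=-A_F(z)+v$ has two rest points.

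\section{Augmented Mapping for Smooth Games}\label{sec:smooth}
\subsection{A Cubic Consensus Term}
The preceding proofs use Jacobians that change over arbitrarily short distances. If the Jacobian has a known continuity modulus, monotonicity along the consensual directions is lost only when the estimates disagree by a definite amount. We compensate with a term that becomes strongly monotone in these directions as the disagreement grows.

\begin{assumption}\label{as:smooth}
We have $\Omega\subseteq[-r,r]^n$ for some $r>0$, and $F$ is continuously differentiable.
\end{assumption}

By uniform continuity, there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\|\nabla F_i(x)-\nabla F_i(y)\|\le\frac{\mu}{2\sqrt n}
\quad\text{for all $i$ and all $x,y\in[-r,r]^n$ with }\|x-y\|\le\delta .
\end{equation}
Let $R=r\sqrt n$ and $Z=\Oma\cap[-r,r]^{n\times n}$. With $d_{ij}=(x_{(i)}-x_{(j)})/2$ and $s_{ij}=(x_{(i)}+x_{(j)})/2$, let the $i$th row of $N(\bx)$ be
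\begin{equation}\label{eq:cubic}
N_{(i)}(\bx)=\sum_{j\ne i}w_{ij}\Big[\Big(2-\frac{\|s_{ij}\|^2}{R^2}\Big)d_{ij}+\frac{\|d_{ij}\|^2}{R^2}\,s_{ij}\Big].
\end{equation}
The linear part of $N(\bx)$ is $(I-W)\bx$, and evaluating $N$ needs the same messages as GRANE.

\begin{theorem}\label{th:smooth}
Let Assumptions~\ref{as:game}--\ref{as:smooth} hold, with $\theta$ arbitrary, and let
\[
0<\alpha\le\lambda\min\Big\{\frac{\mu}{16nL_F^2},\ \frac{\delta^2}{8\sqrt n\,L_FR^2}\Big\}.
\]
Then $A_F=N+\alpha\tF$ is strongly monotone on $Z$ with constant $\alpha\mu/(4n)$ and Lipschitz on $Z$ with constant $4$. The unique solution of $VI(Z,A_F)$ is $\one x^*(F)^T$.
\end{theorem}

\begin{proof}
Since $Z$ is convex, it suffices to bound the derivative at $\bx\in Z$ in a direction $\bv$.

Consider an edge $e=\{i,j\}$. Write $d,s$ for $d_{ij},s_{ij}$, and $\dot d,\dot s$ for the same combinations of the rows of $\bv$. The two terms in the bracket of \eqref{eq:cubic}, as functions of $(d,s)$, have the Jacobian
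\[
\begin{pmatrix}(2-\|s\|^2/R^2)I&-2ds^T/R^2\\ 2sd^T/R^2&(\|d\|^2/R^2)I\end{pmatrix}.
\]
Since $\|d\|^2+\|s\|^2\le R^2$, its operator norm is at most $3$. As $\sum_jw_{ij}=1$, the mapping $N$ is $3$-Lipschitz. So $A_F$ is Lipschitz with constant $3+\alpha L_F\le4$. The off-diagonal blocks cancel in the quadratic form, which gives
\[
\inn{N'(\bx)\bv}{\bv}\ge\sum_e2w_e\|\dot d_e\|^2+\sum_ea_e\|\dot s_e\|^2,\qquad a_e=\frac{2w_e\|d_e\|^2}{R^2}.
\]
Write $\bv=\one c^T+\bu$, where the rows of $\bu$ sum to zero. The first sum equals $\frac12\inn{(I-W)\bv}{\bv}\ge\frac\lambda2\|\bu\|^2$.

Let $g_i=\nabla F_i(x_{(i)})$, so that $\|g_i\|\le L_F$. Then
\[
\inn{\tF'(\bx)\bv}{\bv}=\sum_i(c_i+u_{ii})\inn{g_i}{c+u_{(i)}}
\ge\sum_ic_i\inn{g_i}{c}-2\sqrt nL_F\|c\|\|\bu\|-L_F\|\bu\|^2 .
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_ic_i\inn{g_i}{c}+\frac1\alpha\sum_ea_e\|\dot s_e\|^2\ge\frac\mu2\|c\|^2-2\sqrt nL_F\|\bu\|^2 .
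\end{equation}
Let $\bar x$ be the mean of the rows of $\bx$.

(i) Suppose that $\|\bx-\one\bar x^T\|\le\delta$. By \eqref{eq:delta}, $\sum_ic_i\inn{g_i}{c}\ge c^TF'(\bar x)c-\frac\mu2\|c\|^2\ge\frac\mu2\|c\|^2$.

(ii) Otherwise, $\sum_ea_e\ge\lambda\delta^2/(2R^2)\ge4\alpha\sqrt nL_F$. For each edge,
\[
\|\dot s_e\|^2\ge\tfrac12\|c\|^2-\tfrac14\|u_{(i)}+u_{(j)}\|^2\ge\tfrac12\big(\|c\|^2-\|\bu\|^2\big).
\]
So the second term in \eqref{eq:claim} is at least $4\sqrt nL_F\min_e\|\dot s_e\|^2\ge2\sqrt nL_F(\|c\|^2-\|\bu\|^2)$. The first term is at least $-\sqrt nL_F\|c\|^2$. Since $L_F\ge\mu$, the claim follows.

Combining these bounds, we get
\begin{align*}
\frac1\alpha\inn{A_F'(\bx)\bv}{\bv}
&\ge\frac\mu2\|c\|^2-2\sqrt nL_F\|c\|\|\bu\|+\Big(\frac{\lambda}{2\alpha}-3\sqrt nL_F\Big)\|\bu\|^2\\
&\ge\frac\mu4\|c\|^2+\Big(\frac{\lambda}{2\alpha}-\frac{7nL_F^2}{\mu}\Big)\|\bu\|^2
\ \ge\ \frac{\mu}{4n}\|\bv\|^2,
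\end{align*}
where we used $\lambda/(2\alpha)\ge8nL_F^2/\mu$ and $\|\bv\|^2=n\|c\|^2+\|\bu\|^2$. Finally, $N$ vanishes on consensual matrices, so $\one x^*(F)^T$ solves $VI(Z,A_F)$.
\end{proof}

\subsection{Optimality of the Gain}
If every $\nabla F_i$ is $H$-Lipschitz, we may take $\delta=\mu/(2\sqrt nH)$. For large $Hr$, Theorem~\ref{th:smooth} then allows a gain of order $(Hr)^{-2}$. No other consensus term does better.

\begin{proposition}\label{pr:gain}
Let $L>\mu$ and $\theta>1$. There is $C=C(n,\mu,L,\ell)$ with the following property. Let $N$ be a $\Lambda$-Lipschitz mapping on $[-r,r]^{n\times n}$ that vanishes on consensual matrices, and let $\alpha>0$. Suppose that $N+\alpha\tF$ is monotone for every $F\in\C$ whose gradients $\nabla F_i$ are $H$-Lipschitz. If $Hr\ge C$, then $\alpha\le C\Lambda/(Hr)^2$.
\end{proposition}

\begin{proof}
The matrices $M^i=\mu_1(I+bK_{\{i\}})$ from \eqref{eq:interior} satisfy $(M^i\one)_i=-\nu$, where $\nu=\mu_1(b-1)\in(0,\sqrt nL_F]$. Let $h=C_1/H$, with $C_1$ chosen below. For large $Hr$ we have $nh\le r/2$. Let $E=\one\one^T$, let $O$ be the matrix whose $i$th row is $ih\one^T$, and put $\bx(t)=tE+O$ for $|t|\le r/2$. Note that $\|E\|=n$ and $\|O\|\le n^2h$.

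Fix $t$. Apply Lemma~\ref{lem:glue} to the game $\mu_0I$ at the $i$th row of $\bx(t)$, for each $i$, with radius $h/2$ and matrix $M^i$. For $C_1=C_1(n,\mu,L,\ell)$ large enough, the resulting game has $H$-Lipschitz gradients. Monotonicity in the direction $E$ then shows that the Lipschitz function $\varphi(t)=\inn{N(\bx(t))}{E}$ satisfies $\varphi'\ge\alpha n\nu$ almost everywhere. Hence $|\varphi(t)|\ge\alpha n\nu r/2$ at one of the points $t=\pm r/2$.

At that point, choose $s$ with the sign of $\varphi(t)$ and $|s|=\nu r/(8nL_F)\le r/2$. Monotonicity between $\bx(t)$ and the consensual matrix $(t+s)E$ gives
\[
\inn{N(\bx(t))}{O-sE}\ge-\alpha L_F\|O-sE\|^2 .
\]
Since $\|N(\bx(t))\|\le\Lambda\|O\|$, we obtain
\[
(\Lambda+2\alpha L_F)n^4h^2\ge\frac{\alpha n\nu r|s|}{2}-2\alpha L_Fn^2s^2=\frac{\alpha\nu^2r^2}{32L_F}.
\]
For large $Hr$, the term $2\alpha L_Fn^4h^2$ is at most half of the right side, and the claim follows.
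\end{proof}

\subsection{Discussion}
Under Assumption~\ref{as:smooth}, Acc-GRANE can be run with \eqref{eq:cubic} in place of $(I-W)\bx$, and with projection onto $Z$, whatever the coupling between the players. The condition number is at most $16n/(\alpha\mu)$. We do not claim that the resulting rate improves on the direct methods of \cite{TN23,TN25}. What is gained is monotonicity between all pairs of states. For example, the projected iteration with a small step is a contraction, so any two runs subject to the same additive disturbances approach each other geometrically.

The negative results concern this incremental property. They do not prevent convergence to the equilibrium, which restricted monotonicity provides for every $\theta$. They show that, for Lipschitz games, the restriction to comparisons with an equilibrium cannot be removed by any reformulation in our model. They are also consistent with Theorem~\ref{th:smooth}, because the games that satisfy \eqref{eq:delta} for a given $\delta$ need not include an open subset of $\C$.

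\section{Conclusion}\label{sec:concl}
For unconstrained games under Assumption~\ref{as:game} with $L>\mu$, a Lipschitz, strongly monotone augmented mapping in the sense of Definition~\ref{def:aug}, with single-player teams, exists for the whole class exactly when $\sqrt{n-1}\,\ell<\mu$. At and above this threshold, every such scheme fails to solve a generic game by a contraction in any norm. For continuously differentiable game mappings on bounded action sets, a cubic consensus term with a small gain removes the restriction.

Two questions remain open. The first is whether Theorem~\ref{th:main} extends to players who may compute arbitrary functionals of their own costs, such as integrals. The second is whether Theorem~\ref{th:mono} extends to several oracle calls per player.

\end{document}
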